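# INFINITESIMAL LOOK-AHEAD RULES FOR LÉVY PROCESSES WITH CONCAVE GAINS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The infinitesimal look-ahead rule is optimal when the process cannot leave the rule's stopping set. We drop this hypothesis and assume instead that the look-ahead gain rate $g$ is concave and bounded above on $\mathbb R^d$. Let $A=\{g>0\}$ be the set where the rule continues, and let $C$ be the optimal continuation region.

For every symmetric Lévy process the rule obtains at least half of the optimal gain over immediate stopping, each gain being maximized over the starting state. If $A$ is bounded, then $C$ lies in a translate of $2A$. For an arbitrary Lévy process $C\subset 2A-A$, and if $A$ is bounded then $|C|\le(1+1/d)^d|A|<e|A|$. These four bounds are sharp. Without symmetry, and for bounded $A$, the fraction one half may be replaced by an absolute constant times $d^{-2}$.

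When $d=1$, or $g$ is a sum of concave functions of linear forms or a function of a norm, we find exactly the states at which stopping is optimal for all Lévy processes. They are the states from which no straight path has positive gain. The results are applied to Gittins indices and to resetting problems.

## 1. INTRODUCTION

Let $X=(X_t,\ t\ge0)$ be a right continuous Markov process in $\mathbb R^d$, and let $\lambda\ge 0$. Ross [16] studied the maximization over stopping times of

$$E^x\Big[e^{-\lambda\tau}f(X_\tau)-\int_0^\tau e^{-\lambda t}c(X_t)\,dt\Big].\tag{1}$$

Let $\mathcal A$ be the generator, and call $g=\mathcal Af-\lambda f-c$ the *gain rate*. When Dynkin's identity applies, (1) equals $f(x)+J_x(\tau)$, where

$$J_x(\tau)=E^x\int_0^\tau e^{-\lambda t}g(X_t)\,dt.\tag{2}$$

We work directly with (2), which is the gain over stopping at once. Put

$$W(x)=\sup_{\tau\ \mathrm{bounded}}J_x(\tau),\qquad C=\{W>0\},\qquad A=\{g>0\},\qquad B=\{g\le0\}.$$

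Immediate stopping is optimal exactly outside $C$. The infinitesimal look-ahead (ILA) rule is $\tau^*=\inf\{t\ge0:X_t\in B\}$. We write

$$W^*(x)=J_x(\tau^*),\qquad M=\sup_xW(x),\qquad M^*=\sup_xW^*(x).$$

Clearly $W^*\le W$, and $A\subset C$ when $g$ is continuous.

Ross, extending a result of Chow and Robbins [3], showed that the ILA rule is optimal when $B$ is closed, meaning that the process cannot leave it. This monotone case was developed further by Irle [9] and, in several dimensions, by Christensen and Irle [5]. The hypothesis is severe. For a nondegenerate Brownian motion it fails whenever $A$ is open and both $A$ and $B$ are nonempty. Outside the monotone case, known solutions use special features of the process or a one-sided structure; see for instance [4], [12] and [18].

We ask how wrong the ILA rule can be when $B$ is not closed. **Throughout, $g:\mathbb R^d\to\mathbb R$ is concave and bounded above, and $A$ is nonempty.** Concavity holds, for example, when $f$ is constant and $c$ is convex. Sums of sets are Minkowski sums, and $|D|$ is the volume of $D$. For Lévy processes we prove the following, for every $d$ and every $\lambda\ge0$.

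| Process | Further assumption | Conclusion | Sharp? |
|---|---|---|---|
| symmetric | none | $M\le 2M^*$ and $W\le W^*+M^*$ | yes |
| symmetric | $A$ bounded | $C\subset 2A-a$ for some $a\in\bar A$ | yes |
| arbitrary | none | $C\subset 2A-A$ | yes, for each bounded $A$ |
| arbitrary | $A$ bounded | $\lvert C\rvert\le(1+1/d)^d\lvert A\rvert$ | yes, for each $d$ |
| arbitrary | $A$ bounded | $M\le 10^5d^2M^*$ | not claimed |

No moment, density or nondegeneracy condition is imposed. The bounds cannot come from a simple description of $C$, which need not even be connected (Example 4). I know of no earlier bounds of this kind that are uniform over Lévy processes.

The second section treats symmetric noise, and allows a linear drift. The third section treats arbitrary Lévy processes by means of a strengthening of Jensen's inequality for stopping times. For the gain rates listed in Theorem 3.3, which include all concave $g$ when $d=1$, it also identifies the states at which one should stop whatever the process may be. The fourth section applies the results to the ratio criteria of [16].

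## 2. THE LOOK-AHEAD RULE UNDER SYMMETRIC NOISE

Let $Z$ be a Lévy process in $\mathbb R^d$ with $Z_0=0$. Stopping times refer to its augmented filtration. For a matrix $\Lambda$ and a vector $b$, let

$$dX_t=(\Lambda X_t+b)\,dt+dZ_t .\tag{3}$$

Then $X_t=m_t(x)+N_t$. Here $m_t(x)$ solves (3) without noise and is affine in $x$, and $N_t=\int_0^te^{\Lambda(t-s)}dZ_s$. The Lévy case is $\Lambda=0$, $b=0$.

Call $\tau$ *confined* if both $\tau$ and $\sup_{t<\tau}|N_t|$ are bounded by constants. Let $W_n,M_n,M_n^*$ denote $W,M,M^*$ for the discount rate $\lambda+1/n$. The first lemma does not require symmetry.

**Lemma 2.1:**

(i) Let $\rho\le\tau$ be bounded stopping times. If $W(X_\rho)\le K<\infty$ on $\{\rho<\tau\}$, then
$$E^x\int_\rho^\tau e^{-\lambda t}g(X_t)\,dt\le K\,P\{\rho<\tau\}.$$

(ii) $W(x)$ is the supremum of $J_x(\tau)$ over confined $\tau$, and $C$ is open.

(iii) $W\le\liminf_n W_n$.

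**Proof:**

Given $\mathcal F_\rho$, the process starts afresh from $X_\rho$, and $\tau-\rho$ is a bounded stopping time for it. The conditional gain is therefore at most $e^{-\lambda\rho}W(X_\rho)$ on $\{\rho<\tau\}$, and it is zero otherwise. This gives (i).

If $\tau$ is bounded and $J_x(\tau)>-\infty$, then $E^x\int_0^\tau|g(X_t)|dt<\infty$, because $g$ is bounded above. Dominated convergence gives (iii). It also shows that $J_x(\tau)$ is the limit of the gains of the confined times $\tau\wedge\inf\{t:|N_t|>k\}$. For confined $\tau$ the gain is continuous in $x$, so $W$ is lower semicontinuous. This gives (ii).

Q.E.D.

For the rest of this section we suppose that

$$Z\text{ and }-Z\text{ have the same law, and }m_t(B)\subset B\text{ for all }t\ge0.\tag{4}$$

Thus $B$ need only be closed for the motion *without noise*. For a symmetric Lévy process that motion is constant, and the second condition is automatic.

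**Lemma 2.2:**

Under (4), if $(x+y)/2\in B$, then $W(x)+W(y)\le M$.

**Proof:**

We may suppose that $M<\infty$. Let

$$X_t=m_t(x)+N_t,\qquad X'_t=m_t(y)-N_t.$$

The second process solves (3) with the noise $-Z$. This noise has the same law as $Z$ and generates the same filtration. The midpoint of $X_t$ and $X_t'$ is $m_t((x+y)/2)$, which lies in $B$. By concavity,

$$g(X_t)+g(X'_t)\le0\quad\text{for all }t.$$

Take any bounded stopping times $\tau$ for $X$ and $\tau'$ for $X'$, and put $\rho=\tau\wedge\tau'$. The sum of the two gains up to time $\rho$ is at most zero. After time $\rho$ at most one of the processes is still running. By Lemma 2.1(i), the sum of the remaining expected gains is at most

$$M\,P\{\rho<\tau\}+M\,P\{\rho<\tau'\}\le M.$$

Now take suprema over $\tau$ and $\tau'$.

Q.E.D.

**Theorem 2.3:**

Suppose that (3) and (4) hold. Then:

(i) $M\le 2M^*$, and $W(x)\le W^*(x)+M^*$ for every $x$.

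(ii) If $A$ is bounded, there is a point $a\in\bar A$ such that $A\subset C\subset 2A-a$.

(iii) If $g$ is even and $b=0$, then $C\subset2A$.

**Proof:**

Suppose first that $M<\infty$. Lemma 2.2 with $y=x$ gives $W\le M/2$ on $B$. For bounded $\tau$, the gain up to time $\tau\wedge\tau^*$ is at most $W^*(x)$. By Lemma 2.1(i), the gain after that time is at most $M/2$. Hence

$$W\le W^*+M/2.$$

Taking suprema gives $M\le2M^*$, and (i) follows.

In general $M_n$ is finite, so $M_n\le2M_n^*\le2M^*$. Lemma 2.1(iii) then gives $M\le2M^*$. Thus either the preceding case applies, or $M^*=\infty$ and (i) is trivial.

Next choose $a_n$ with

$$W_n(a_n)>\max(M_n-1/n,\ M_n/2).$$

Since $W_n\le M_n/2$ on $B$, we have $a_n\in A$. If $x\in C$, Lemma 2.1(iii) shows that $W_n(x)+W_n(a_n)>M_n$ for large $n$. By Lemma 2.2,

$$(x+a_n)/2\in A\quad\text{for all large }n.\tag{5}$$

If $A$ is bounded, let $a$ be a limit point of $(a_n)$. Then $C\subset2\bar A-a$. As $C$ is open and $A$ is open and convex, (ii) follows.

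Under the hypotheses of (iii), both $A$ and $C$ are symmetric about the origin. Applying (5) to $x$ and to $-x$ shows that $(x+a_n)/2$ and $(x-a_n)/2$ lie in $A$ for large $n$. So does their midpoint $x/2$.

Q.E.D.

**Remark:**

Driving two copies with opposite noises is a familiar device; compare the reflection coupling of Lindvall and Rogers [13] and the two-point maximum principle of Korevaar [11]. Here it supplies a substitute for closedness. A single copy started in $B$ may earn a positive gain, but the pair cannot do so while both are running.

**Example 1:**

Let $X$ be standard Brownian motion in $\mathbb R^d$, with $\lambda=0$ and $g(x)=1-|x|$. For $|x|\le r$ put

$$u_r(x)=\int_{|x|}^r2s\Big(\frac1d-\frac s{d+1}\Big)ds.$$

Then $\frac12\Delta u_r=-g$, so $u_r$ is the gain from continuing until the exit from the ball of radius $r$. For $r=1+1/d$ it is positive throughout the open ball. Hence

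$$A=\{|x|<1\},\qquad C\supset\{|x|<1+1/d\}.\tag{6}$$

When $d=1$ we find

$$M^*=u_1(0)=\tfrac23,\qquad M\ge u_2(0)=\tfrac43,\qquad W(1)-W^*(1)\ge u_2(1)=\tfrac23 .$$

Also $C\supset 2A$. None of the constants in Theorem 2.3 can therefore be reduced.

**Example 2:**

Concavity of $g$ cannot be replaced by convexity of $A$. Take Brownian motion on the line with $\lambda=0$, and let $g=1$ on $(-1,1)$ and $g=-\varepsilon$ elsewhere. Then $M^*=1$. Continuing until $|X_t|=1+1/\varepsilon$ yields a positive gain from every $x$ with $|x|<1+1/\varepsilon$, and yields $1+1/\varepsilon$ from the origin.

## 3. ARBITRARY LÉVY PROCESSES

In this section $X_t=x+Z_t$, where $Z$ is any Lévy process. For a stopping time $\tau$ define the occupation measure

$$\mu_\tau(D)=E\int_0^\tau e^{-\lambda t}\,1\{Z_t\in D\}\,dt .$$

**Lemma 3.1:**

For every stopping time $\tau$ and all open sets $U,V\subset\mathbb R^d$,

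$$\mu_\tau\big((U+V)^c\big)\le\mu_\tau(U^c)+\mu_\tau(V^c).\tag{7}$$

**Proof:**

By monotone convergence we may take $\lambda>0$. Define the subprobability measure

$$\nu_\tau(D)=E[e^{-\lambda\tau};\ \tau<\infty,\ Z_\tau\in D],$$

and write $Ee^{i\xi\cdot Z_t}=e^{-t\Psi(\xi)}$. The process

$$e^{-\lambda t+i\xi\cdot Z_t}+(\lambda+\Psi(\xi))\int_0^te^{-\lambda s+i\xi\cdot Z_s}ds$$

is a bounded martingale. Hence the Fourier transforms satisfy $\hat\nu_\tau=1-(\lambda+\Psi)\hat\mu_\tau$. For any second stopping time $\sigma$ it follows that

$$\mu_\tau+\nu_\tau*\mu_\sigma=\mu_\sigma+\nu_\sigma*\mu_\tau,\tag{8}$$

since both sides have the transform $\hat\mu_\tau+\hat\mu_\sigma-(\lambda+\Psi)\hat\mu_\tau\hat\mu_\sigma$.

Let $K$ be a compact subset of $U\setminus(U+V)$, and let $\sigma=\inf\{t\ge0:Z_t\in K\}$. Then $\mu_\sigma(K)=0$, and $\nu_\sigma$ is carried by $K$.

If $y,z\in K$, then $y-z\notin V$, for otherwise $y=z+(y-z)$ would lie in $U+V$. Thus $K-z\subset V^c$ for every $z\in K$. Evaluating (8) on $K$ gives

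$$\mu_\tau(K)\le\int_K\mu_\tau(K-z)\,\nu_\sigma(dz)\le\mu_\tau(V^c).$$

By inner regularity, $\mu_\tau(U\setminus(U+V))\le\mu_\tau(V^c)$. This implies (7).

Q.E.D.

**Remark:**

The use of (8) is a form of the maximum principle of potential theory; see Berg and Forst [2]. For half-lines, (7) extends the subadditivity of the renewal function. It also has the form of the complemented Brunn–Minkowski inequalities of Milman and Rotem [14], with exponent one in every dimension. What we need is that it holds for *every* stopping time.

**Theorem 3.2:**

Suppose that $0<\mu_\tau(\mathbb R^d)<\infty$. Let $Y$ have the law $\mu_\tau/\mu_\tau(\mathbb R^d)$, and suppose that $E|Y|<\infty$. Then for every $u\in\mathbb R^d$ and every concave $\varphi:\mathbb R\to\mathbb R$,

$$E\varphi(u\cdot Y)\le\int_0^1\varphi(2s\,u\cdot EY)\,ds .\tag{9}$$

**Proof:**

Put $m=u\cdot EY$. If $m=0$, then (9) is Jensen's inequality. Otherwise we may suppose that $m>0$, by changing the sign of $u$ and reflecting $\varphi$. Let

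$$F(s)=P\{u\cdot Y\le s\},\qquad I(s)=E(s-u\cdot Y)^+=\int_{-\infty}^sF(t)\,dt.$$

Lemma 3.1, applied to half-spaces, gives $F(s)\le F(t)+F(s-t)$. Integrating over $0\le t\le s$, we obtain

$$sF(s)\le2I(s),\qquad s>0.$$

Therefore $I(s)/s^2$ is nonincreasing on $(0,\infty)$. Since $I(2m)\ge E(2m-u\cdot Y)=m$, it follows that

$$I(s)\ge s^2/(4m),\qquad 0\le s\le2m.$$

Also $I(s)\ge(s-m)^+$ for every $s$.

Let $\xi$ be uniform on $[0,2m]$. The last two bounds say that $E(s-u\cdot Y)^+\ge E(s-\xi)^+$ for all real $s$. Since $u\cdot Y$ and $\xi$ have the same mean, this implies $E\varphi(u\cdot Y)\le E\varphi(\xi)$ for all concave $\varphi$, by the usual criterion for convex order [17, Section 3.A].

Q.E.D.

Equality holds in (9) when $Z_t=vt$, $\tau$ is constant and $\lambda=0$. This suggests looking ahead along straight lines. Define

$$\bar g(x)=\sup_{v\in\mathbb R^d}\int_0^1g(x+sv)\,ds,\qquad L=\{\bar g>0\}.$$

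Computing $\bar g(x)$ is a concave maximization in $d$ variables, and it does not involve the process.

**Theorem 3.3:**

Suppose that $g$ has one of the following forms.

(a) $g(x)=\sum_{j=1}^k\varphi_j(u_j\cdot x)$, with each $\varphi_j:\mathbb R\to\mathbb R$ concave. This includes all concave $g$ when $d=1$, and all separable or quadratic concave $g$.

(b) $g(x)=\varphi(\|x-x_0\|)$, where $\|\cdot\|$ is any norm and $\varphi$ is concave and nonincreasing on $[0,\infty)$.

Then $A\subset C\subset L$ for every Lévy process. Moreover, for each $\lambda\ge 0$, immediate stopping at $x$ is optimal for all Lévy processes if and only if $x\notin L$.

**Proof:**

Let $\tau$ be confined, with $E\tau>0$, and let $Y$ be as in Theorem 3.2. Then $Y$ is bounded, and $J_x(\tau)$ is a positive multiple of $Eg(x+Y)$. By Lemma 2.1(ii), the inclusion $C\subset L$ will follow from

$$Eg(x+Y)\le\bar g(x).$$

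In case (a), applying (9) to each term gives $Eg(x+Y)\le\int_0^1g(x+2sEY)\,ds$.

In case (b) we may take $x_0=0$. The bound is clear at $x=0$, where $g$ is largest. For $x\ne0$, choose $u$ of dual norm one with $u\cdot x=\|x\|$. Then $g(y)\le\varphi(|u\cdot y|)$, with equality on the line through $0$ and $x$. The function $\varphi(|\cdot|)$ is concave, so (9) gives

$$Eg(x+Y)\le\int_0^1g(x+sv)\,ds,\qquad v=2(u\cdot EY)\,x/\|x\|.$$

Conversely, suppose that $\int_0^1g(x+sv)ds>0$. Take $Z_t=vt/\varepsilon$ and $\tau=\varepsilon$. Then

$$J_x(\tau)=\varepsilon\int_0^1e^{-\lambda\varepsilon s}g(x+sv)\,ds,$$

which is positive for small $\varepsilon$. This last step holds for any $g$.

Q.E.D.

**Remark:**

Section 3 of [16] compares stopping with continuing for each fixed time, and again needs a closed set in order to pass to stopping times. Theorem 3.3 makes that passage without a closed set, provided the fixed-time comparison is made for every constant velocity.

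**Example 3:**

Let $g(x)=1-x^{\mathsf T}Qx$, with $Q$ positive semidefinite. The choice $v=-3x/2$ is best, and $\bar g(x)=1-\frac14x^{\mathsf T}Qx$. Whatever the Lévy process, one should continue when $x^{\mathsf T}Qx<1$ and may optimally stop when $x^{\mathsf T}Qx\ge4$. The number $4$ cannot be lowered.

We now return to general concave $g$.

**Theorem 3.4:**

For every Lévy process, $A\subset C\subset2A-A$. If $g$ is even, then $C\subset(1+\sqrt2)A$.

**Proof:**

Let $x\notin2A-A$. This set is open and convex, so it can be separated from $x$ by some $u\neq0$. Writing $(\alpha,\beta)=\{u\cdot y:y\in A\}$, we have

$$p:=u\cdot x\le2\alpha-\beta .$$

In particular $\alpha$ and $\beta$ are finite.

Let $\varphi(s)=\sup\{g(y):u\cdot y=s\}$. This function is finite, concave and bounded above, and it is positive exactly on $(\alpha,\beta)$. Also $g(y)\le\varphi(u\cdot y)$. We apply Theorem 3.3(a) to this larger gain rate. Since $\varphi\le0$ to the left of $p$, it is enough to show that $\int_p^q\varphi\le0$ for all $q\ge p$.

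A supporting line at $\alpha$ gives $\varphi(s)\le k(s-\alpha)$, with $k>0$. Moreover $\varphi\le0$ beyond $\beta$. Hence

$$\int_p^q\varphi(s)\,ds\le\frac k2\big[(q\wedge\beta-\alpha)^2-(\alpha-p)^2\big]\le0,$$

because $\alpha-p\ge\beta-\alpha$. Thus $x\notin C$.

If $g$ is even and $x\notin(1+\sqrt2)A$, separation gives instead $\alpha=-\beta$ and $p\le-(1+\sqrt2)\beta$. Now $\varphi$ is even, so $\varphi(s)\le k(\beta-|s|)$. The integral of this bound over $[p,-\beta]$ is at most $-k\beta^2$, while its positive part has integral $k\beta^2$. Again $\int_p^q\varphi\le0$ for all $q\ge p$.

Q.E.D.

**Remark:**

The first inclusion is best possible for each bounded open convex $A$. Given $x=2a-a'$ with $a,a'\in A$, let $g$ be one minus the gauge of $A$ centered at $a'$. Then $\{g>0\}=A$, and $g$ is affine on the segment from $x$ to $a'$. Its average there is $g(a)>0$, so $x\in C$ for a suitable constant velocity.

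The constant $1+\sqrt2$ is also best possible, since $g(x)=1-|x|$ has $\bar g(x)=1-(\sqrt2-1)|x|$.

**Example 4:**

Let $Z$ be a Poisson process of rate one, with $\lambda=0$ and $g(x)=\min(1+\frac32x,\ 1-10x)$. Then $0\in A\subset C$. Also $-1\in C$, since waiting for two jumps yields $g(-1)+g(0)=\frac12$. But $g$ is negative at every state that can be reached from $-\frac34$. Thus $C$ is not an interval.

In high dimension, Theorem 3.4 leaves room for $C$ to have exponentially more volume than $A$. We show next that this never happens.

**Lemma 3.5:**

Let $A$ be bounded. If $g$ is integrable on a Borel set $D$ and $\int_Dg\ge0$, then $|D|\le(1+1/d)^d|A|$.

**Proof:**

All the sets $\{g>t\}$ are bounded and convex. By the Brunn–Minkowski inequality, $|\{g>t\}|^{1/d}$ is concave in $t$ for $t<\max g$. It tends to infinity as $t\to-\infty$. A supporting line at $t=0$ therefore gives, for some $k>0$,

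$$|\{g>t\}|\le|A|\,\big((1-kt)^+\big)^d\quad\text{for all }t.$$

For $s>0$ it follows that

$$s|D|\le\int_D(g+s)\le\int_{-s}^\infty|\{g>t\}|\,dt\le|A|\,\frac{(1+ks)^{d+1}}{k(d+1)}.$$

Take $s=1/(kd)$.

Q.E.D.

**Theorem 3.6:**

If $A$ is bounded, then for every Lévy process

$$|C|\le(1+1/d)^d|A|<e|A|.$$

**Proof:**

Fix $\delta>0$ and put $Sw(x)=e^{-\lambda\delta}Ew(x+Z_\delta)$. This operator does not increase the Lebesgue integral of a nonnegative function. Define

$$w_0=0,\qquad w_k=(\delta g+Sw_{k-1})^+,\qquad D_k=\{w_k>0\}.$$

The functions $w_k$ increase with $k$, and they are integrable because $g^+$ is. On $D_k$ we have $\delta g=w_k-Sw_{k-1}$. Thus $g$ is integrable on $D_k$, and

$$\delta\int_{D_k}g\ \ge\ \int w_k-\int w_{k-1}\ \ge\ 0.\tag{10}$$

By Lemma 3.5, the increasing union $C^\delta=\bigcup_kD_k$ has volume at most $(1+1/d)^d|A|$.

Let $x\in C$, and choose a confined $\tau$ with $J_x(\tau)>0$. If $k\delta$ exceeds a bound for $\tau$, backward induction gives

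$$w_k(x)\ge E^x\sum_{j\ge0}\delta e^{-\lambda j\delta}g(X_{j\delta})\,1\{j\delta<\tau\}.$$

As $\delta\to0$, these Riemann sums converge boundedly to the integral in (2). Hence $x\in C^\delta$ for all small $\delta$. Fatou's lemma along $\delta=1/n$ completes the proof.

Q.E.D.

**Remark:**

Step (10) is Garsia's proof [6] of Hopf's maximal ergodic lemma. By (6), Brownian motion attains the bound $(1+1/d)^d$ in every dimension.

It remains to compare the gains when the process is not symmetric. Let

$$\sigma_r=\inf\{t:|Z_t|\ge r\},\qquad T(r)=E\int_0^{\sigma_r}e^{-\lambda t}dt.$$

The next estimate is of the type found by Pruitt [15]. We include a proof because its constant must not depend on $d$ or $\lambda$.

**Lemma 3.7:**

For $r\ge1$, $\ T(r)\le250\,r^2\,T(1)$.

**Proof:**

Remove from $Z$ the jumps of length greater than $2r$. What remains is $Z'_t=vt+H_t$, where $H$ is a Lévy martingale with $E|H_t|^2=qt$. Let $\zeta$ be the smaller of the time of the first removed jump and an independent exponential time of rate $\lambda$. Then $\zeta$ is independent of $Z'$ and is exponential, with some rate $\eta\ge0$.

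Put $\rho=\zeta\wedge\inf\{t:|Z'_t|\ge r\}$. A removed jump forces an exit from the ball of radius $r$, so $E\rho=T(r)$.

Fix $k>0$, and let $\rho'=\rho\wedge k$ and $\theta=E\rho'$. Since $|Z'_{\rho'}|\le3r$, optional stopping gives $\eta\theta\le1$, $|v|\theta\le3r$, and

$$q\theta=E|Z'_{\rho'}|^2-2E\int_0^{\rho'}v\cdot Z'_t\,dt\le9r^2+2r|v|\theta\le15r^2.$$

Let $t=\theta/(125r^2)$. Then $|v|t<\frac12$, and by Doob's inequality

$$P\{\zeta\le t\}+P\Big\{\sup_{s\le t}|H_s|\ge\tfrac12\Big\}\le\eta t+4qt\le\frac{61}{125}<\frac12 .$$

Outside these two events, both $\sigma_1$ and the exponential time of rate $\lambda$ are at least $t$. Hence $T(1)\ge t/2$. Now let $k\to\infty$.

Q.E.D.

**Theorem 3.8:**

If $A$ is bounded, then $M\le10^5d^2M^*$ for every Lévy process.

**Proof:**

Let $g$ attain its maximum $G$ at $a$, and put $A'=\{g>G/2\}$. By concavity $A\subset2A'-a$. Theorem 3.4 then gives $C\subset4A'-2A'-a$.

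By John's theorem [10], after an affine change of coordinates $A'$ contains the open unit ball and lies in the concentric open ball of radius $d$. The transformed process is still a Lévy process, and any two points of $C$ are now less than $12d$ apart.

A process started in $C$ is therefore outside $C$ at time $\sigma_{12d}$, if that time is finite. Lemma 2.1(i), with $K=0$, gives $M\le G\,T(12d)$. On the other hand $W^*(0)\ge\frac12G\,T(1)$. By Lemma 3.7, $M\le 72000\,d^2M^*$.

Q.E.D.

**Comment:**

The bounds in the table of Section 1 also hold for random walks and the one-stage look-ahead rule. To see this, let the steps occur at the epochs of an independent Poisson process of rate one. A discount factor $\beta\in(0,1]$ corresponds to $\lambda=1/\beta-1$, and the gain of each discrete rule is multiplied by $\beta$.

The inclusions of Theorems 3.3 and 3.4 also hold when the law of $Z$ is unknown and has an arbitrary prior distribution, as one sees by conditioning on that law.

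Two questions remain. I have not proved that $C\subset L$ for all concave $g$ when $d\ge2$. Nor do I know whether the factor $d^2$ in Theorem 3.8 can be removed.

## 4. SOME RATIO CRITERIA

As in [16], a ratio of expectations can be handled by subtracting a constant from the gain rate. This preserves concavity. Write $D_x(\tau)=E^x\int_0^\tau e^{-\lambda t}dt$, and consider first

$$\gamma(x)=\sup_\tau\frac{J_x(\tau)}{D_x(\tau)},$$

where $\tau$ is bounded and $E\tau>0$. For $\lambda>0$ this is the Gittins index [7] of the reward rate $g$. Kaspi and Mandelbaum [8] computed it for real Lévy processes with increasing rewards.

**Theorem 4.1:**

For every Lévy process, $g\le\gamma$. Moreover:

(i) If $g$ has one of the forms in Theorem 3.3, then $\gamma\le\bar g$, and $\bar g(x)$ is the supremum of $\gamma(x)$ over all Lévy processes.

(ii) If $g$ is even, then $\gamma(x)\le g((\sqrt2-1)x)$.

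(iii) If $g$ is even and the process is symmetric, then $\gamma(x)\le g(x/2)$.

**Proof:**

We have $\gamma(x)>h$ if and only if $x$ lies in the continuation region for the gain rate $g-h$. That region is empty when $h\ge\sup g$. For every other $h$, apply Theorems 3.3, 3.4 and 2.3(iii) to $g-h$.

Q.E.D.

Now let $c\ge0$ be a convex cost rate on $\mathbb R^d$. Suppose that the process may be reset, at a cost $R>0$, to a state $x$ of our choice. For $0<D_x(\tau)<\infty$ let

$$\Phi_R(x,\tau)=\frac{R+E^x\int_0^\tau e^{-\lambda t}c(X_t)\,dt}{D_x(\tau)},\qquad \Phi(R)=\inf_{x,\tau}\Phi_R(x,\tau).\tag{11}$$

When $\lambda=0$, $\Phi_R(x,\tau)$ is the long run average cost. When $\lambda>0$, the total discounted cost is $\Phi_R(x,\tau)/\lambda-R$.

Let $\tau_h=\inf\{t\ge0:c(X_t)\ge h\}$. If $\lambda=0$, we assume that these times have finite means. Example 5 of [16] shows that such a threshold rule is optimal for a counting process with a nondecreasing cost rate. The next theorem covers cost rates that move in both directions.

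**Theorem 4.2:**

Suppose that one of the following holds.

(a) $X$ satisfies (3) with $Z$ symmetric, and $c(m_t(x))$ is nondecreasing in $t$ for each $x$. Put $\kappa=2$.

(b) $X$ is any Lévy process, and $c(x)\to\infty$ as $|x|\to\infty$. Put $\kappa=10^5d^2$.

Then

$$\inf_{x,h}\Phi_R(x,\tau_h)\le\Phi(\kappa R)\le\kappa\,\Phi(R).\tag{12}$$

Moreover, for each $h>\Phi(R)$ there is a reset state $x$ with $\Phi_R(x,\tau_h)<\kappa h$.

**Proof:**

Let $R'>0$ and $h>\Phi(R')$, and take $g=h-c$. The ILA rule for this gain rate is $\tau_h$. By (11), some pair $(x,\tau)$ has $J_x(\tau)>R'$. Truncating $\tau$ shows that $M>R'$.

By Theorem 2.3 in case (a), and by Theorem 3.8 in case (b), there is a state $x$ with $W^*(x)>R'/\kappa$. For this state,

$$\Phi_R(x,\tau_h)=h+\frac{R-W^*(x)}{D_x(\tau_h)}.\tag{13}$$

If $R'=\kappa R$, the right side of (13) is less than $h$. Letting $h$ decrease to $\Phi(\kappa R)$ gives the first inequality in (12). The second follows from $c\ge0$.

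If instead $R'=R$, then

$$R-W^*(x)<(\kappa-1)W^*(x)\le(\kappa-1)\,h\,D_x(\tau_h),$$

and (13) gives the last assertion.

Q.E.D.

**Example 5:**

Let $X$ be a tracking error with $dX_t=\Lambda X_t\,dt+dZ_t$, where $Z$ is any symmetric Lévy process. Let $c(x)=x^{\mathsf T}Qx$, with $Q$ positive definite and $\Lambda^{\mathsf T}Q+Q\Lambda$ positive semidefinite. This is a multidimensional version, with jumps allowed, of the event-based control problem of Åström and Bernhardsson [1].

Case (a) of Theorem 4.2 applies. With the level $h$ and the reset state optimized, resetting when $X_t^{\mathsf T}QX_t\ge h$ does at least as well under (11) as the optimal policy would do if each reset cost twice as much. This holds in every dimension.
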